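\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}[Theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tn}[1]{\vert\!\vert\!\vert #1 \vert\!\vert\!\vert}

\allowdisplaybreaks

\title{Efficient estimation for the truncated multivariate normal distribution in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We observe $n$ i.i.d.\ vectors from a $d$-variate normal distribution with unknown mean and covariance, truncated to an arbitrary Borel set of probability at least $\alpha$ for which membership can be tested. We construct estimators that attain the Cram\'er--Rao bound uniformly in $d$. For every linear functional of the parameters, and for the untruncated expectation of every square-integrable function, the error equals the sample mean of the efficient influence function up to a remainder of order $n^{-1+o(1)}$ in quadratic mean. The bound on the remainder depends neither on the dimension nor on the set, and so it also holds for $d \gg n$, when the maximum likelihood estimator does not exist. The estimators require no normalising constant and, for fixed $\alpha$, are computed in polynomial time. A local minimax bound, also uniform in $d$, shows that the limiting variance is optimal.
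\end{abstract}

\section{Introduction}
A sample is truncated when all draws outside some set $K$ are lost, together with their number. The basic model is a normal distribution $N(\mu,\Sigma)$ on $\R^d$ conditioned on $K$, and the basic task is to recover features of the untruncated distribution; see \cite{cohen} for the classical theory. In fixed dimension the maximum likelihood estimator (MLE) is asymptotically efficient, but it involves a normalising constant that is rarely available.

Fischer, Gaunt and Swan \cite{fgs} avoid this constant by solving Stein identities whose test functions vanish on the boundary of $K$; truncated score matching \cite{liu} uses a similar device. They obtain closed-form estimators for piecewise smooth $K$, prove asymptotic normality for fixed $d$, and compare the estimators with the MLE by simulation. Their work raises two questions: whether accuracy must be given up in order to avoid the likelihood, and what can be achieved when $d$ is large, where they find the MLE hard to compute. Efficiency of Stein estimators in fixed dimension is studied in \cite{ebner,nagai1,nagai2}. For growing $d$ and arbitrary $K$, Daskalakis, Gouleakis, Tzamos and Zampetakis \cite{dgtz} estimate the whole parameter to accuracy $\varepsilon$ from $\widetilde O(d^2/\varepsilon^2)$ observations. There are also rates for sparse models \cite{bhattacharyya}, for testing \cite{canonne} and for unknown $K$ \cite{lmz,vw}. These high-dimensional results do not identify the optimal variance. General efficiency theorems with growing dimension require $d$ to be smaller than $n$, both for the MLE in exponential families \cite{portnoy} and for bias-corrected estimators of smooth functionals in the normal model \cite{kz}.

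We show that full efficiency is possible with no relation between $d$ and $n$ and no regularity of $K$. Write $\gamma=N(\mu,\Sigma)$ and suppose that $\gamma(K)\geq\alpha$. From the truncated sample $X_1,\ldots,X_n$ we construct one signed measure $\Gamma_n$ such that, for every $g \in L^2(\gamma)$,
\begin{align} \label{eq_intro}
\E\bigg[\bigg(\Gamma_n(g)-\gamma(g)-\frac1n\sum_{i=1}^n\varphi_g(X_i)\bigg)^2\bigg] \leq \frac{C_\alpha\, e^{C(\log\log n)^2}}{n^2}\,\Var_\gamma(g).
\end{align}
Here $\varphi_g$ is the efficient influence function, $C$ is an absolute constant and $C_\alpha$ depends only on $\alpha$ (Theorem \ref{thm_main}). Efficient estimators of $\mu$ and $\Sigma$ follow (Theorem \ref{thm_param}). Up to a factor $n^{o(1)}$, the remainder in \eqref{eq_intro} has the order that is familiar from the MLE in fixed dimension. This holds although there are $d(d+3)/2$ unknown parameters, which may be impossible to estimate jointly. When $n\leq d$, for example, the truncated likelihood is unbounded, because it dominates the untruncated one.

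Let $\nu=\gamma(\,\cdot\,\vert K)$. Our starting point is the identity
\begin{align} \label{eq_identity}
\gamma(g)=\gamma(K)\,\nu(q)+\gamma(g-\mathbf 1_K q),
\end{align}
which holds for every test function $q$. If $q$ makes $g-\mathbf 1_Kq$ orthogonal to all quadratic polynomials, then the last term can be estimated from $m$ untruncated points with error $O(1/m)$ instead of $O(1/\sqrt m)$. We show that enough such points can be produced from the data, and that $q$ can be learned from them without estimating $\Sigma$. In all three steps, Gaussian integration by parts is replaced by the invariance of a normal sample under rotations that mix the observations.

Several ingredients are known. One-step corrections with sample splitting go back to \cite{schick} and earlier work. Rotations of normal samples are used for testing in \cite{langsrud}, and sufficiency, signed kernels and rejection sampling are used to pass between experiments in \cite{axelrod,lou}. We also use the Karp--Luby method for sampling from a union \cite{klm}, the subadditivity of Gaussian noise sensitivity \cite{kko}, cubic phase sequences \cite{alltop} and Smolyak's truncation of products \cite{smolyak}.

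Section \ref{sec_model} gives the information bound and introduces the rotations. In Section \ref{sec_aux} we produce the auxiliary points. The estimators are defined and analysed in Section \ref{sec_est}.

Throughout, $\gamma(h)=\int h\,d\gamma$, and $\langle\cdot,\cdot\rangle$ and $\Vert\cdot\Vert$ refer to $L^2(\gamma)$ unless another space is indicated. The letters $c,C$ denote positive absolute constants and $C_\alpha$ a constant depending only on $\alpha$; all may change between occurrences. We put $\omega_n=\exp((\log\log n)^2)$ for $n\geq3$. An \emph{operation} is a membership query, a linear combination of two vectors in $\R^d$, or an elementary computation or random draw involving real numbers.

\section{Truncated multivariate normal distribution} \label{sec_model}
Let $\gamma=N(\mu,\Sigma)$, where $\mu\in\R^d$ and the positive definite matrix $\Sigma$ are unknown. The observations $X_1,\ldots,X_n$ are i.i.d.\ with distribution $\nu=\gamma(\,\cdot\,\vert K)$. We write $f=\mathbf 1_K$, $\bar f=1-f$ and $a=\gamma(K)$.

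\begin{Assumption} \label{ass}
The set $K\subset\R^d$ is Borel, $f$ can be evaluated at any point, and $a\geq\alpha$ for a known $\alpha\in(0,1/2]$.
\end{Assumption}

This is the setting of \cite{dgtz}, where it is also shown that consistent estimation is impossible without information on $K$. Assumption \ref{ass} is in force in all statements below. Our procedures only form linear combinations of observations with coefficients summing to one, and so they commute with affine maps. \emph{In the proofs we therefore take $\mu=0$ and $\Sigma=I_d$.}

We use some standard facts from \cite{janson}. Each $h\in L^2(\gamma)$ has an orthogonal decomposition $h=\sum_{\ell\geq0}h_\ell$ by Hermite degree. If $X,X'\sim\gamma$ are jointly normal with cross-covariance $\rho I_d$ (we say that they have correlation $\rho$), then
\begin{align} \label{eq_mehler}
\E[h(X')\,\vert\,X]=T_\rho h(X), \qquad T_\rho h=\sum_{\ell\geq0}\rho^\ell h_\ell .
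\end{align}
Let $\mathcal Q$ be the space of polynomials of degree at most two, and let $P$ be the orthogonal projection onto it. For $p\in\mathcal Q$ with $\Vert p\Vert=1$ we have $\gamma(e^{c|p|})\leq C$. Moreover, $\gamma(|p|\leq t)\leq C\sqrt t$ for all $t>0$, by the Carbery--Wright inequality \cite[Theorem 8]{cw}. Taking $t=c\alpha^2$, the set $\{|p|\leq t\}$ has mass at most $\alpha/2$, and hence $\gamma(fp^2)\geq\lambda$ with $\lambda=c\alpha^5$. The operator $S=PfP$ on $\mathcal Q$ thus satisfies $\lambda I\preceq S\preceq I$, and
\begin{align} \label{eq_neumann}
H:=S^{-1}P=\sum_{l\geq1}P(\bar fP)^{l-1}, \qquad \Vert P(\bar fP)^{l-1}\Vert\leq(1-\lambda)^{l-1}, \qquad \Vert H\Vert\leq\lambda^{-1}.
\end{align}

For $g\in L^2(\gamma)$ put $g_0=g-\gamma(g)$ and
\begin{align*}
\varphi_g=aHg_0, \qquad V_g=\nu(\varphi_g^2)=a\langle Pg_0,S^{-1}Pg_0\rangle.
\end{align*}
Then $\nu(\varphi_gq)=\langle g_0,q\rangle$ for all $q\in\mathcal Q$, and in particular $\nu(\varphi_g)=0$. In the submodel $\gamma_t\propto e^{tq}\gamma$, the score of a truncated observation at $t=0$ is $q-\nu(q)$, and the derivative of $\gamma_t(g)$ is $\langle g_0,q\rangle$. Therefore $\varphi_g$ is the efficient influence function for $\gamma(g)$, and $V_g/n$ is the Cram\'er--Rao bound. Note that
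\begin{align} \label{eq_V}
\alpha\Vert Pg_0\Vert^2\leq V_g\leq\lambda^{-1}\Vert g_0\Vert^2, \qquad \nu(\varphi_g^4)\leq C_\alpha\Vert g_0\Vert^4.
\end{align}
We first check that $V_g$ is a valid benchmark for all estimators, uniformly in the dimension.

\begin{Theorem} \label{thm_lower}
Suppose that $V_g>0$, and let $p=Hg_0/\Vert Hg_0\Vert$ and $\gamma_t\propto e^{tp}\gamma$. These are normal distributions for $|t|\leq c$. Every estimator $\hat\psi$ based on $n$ observations from $\gamma_t(\,\cdot\,\vert K)$ satisfies
\begin{align*}
\sup_{|t|\leq cn^{-1/3}} n\,\E_t\big[(\hat\psi-\gamma_t(g))^2\big]\geq V_g-C_\alpha n^{-1/3}\,\Var_\gamma(g).
\end{align*}
\end{Theorem}
\begin{proof}
For $|t|\leq c$ the function $e^{tp}$ is $\gamma$-integrable, so $\gamma_t$ is normal. Let $\psi(t)=\gamma_t(g)$, and let $I(t)$ be the variance of $p$ under $\gamma_t(\,\cdot\,\vert K)$, which is the Fisher information. The derivatives $\psi''$ and $I'$ are third cumulants. The exponential integrability of $p$ and the Cauchy--Schwarz inequality give $|\psi''(t)|\leq C\Vert g_0\Vert$ and $|I'(t)|\leq C_\alpha$ for $|t|\leq c$. We also have $I(0)\geq\lambda$, $|\psi'(0)|\leq\Vert g_0\Vert$ and $\psi'(0)^2/I(0)=V_g$. For the prior density $\tau^{-1}\cos^2(\pi t/(2\tau))$ on $[-\tau,\tau]$, the van Trees inequality \cite{gill} bounds the Bayes risk from below by
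\begin{align*}
\frac{(\E[\psi'(t)])^2}{n\E[I(t)]+\pi^2/\tau^2}\geq\frac{(|\psi'(0)|-C\tau\Vert g_0\Vert)_+^2}{n(I(0)+C_\alpha\tau)+\pi^2/\tau^2}.
\end{align*}
The claim follows with $\tau=cn^{-1/3}$.
\end{proof}

Let $\mathcal O_m$ be the group of orthogonal $m\times m$ matrices with row sums one. It acts on $x\in(\R^d)^m$ by $(Ux)_i=\sum_jU_{ij}x_j$, and this action preserves $\gamma^{\otimes m}$ whatever the values of $\mu$ and $\Sigma$. We need two families of such matrices. The first is the one-parameter group in $\mathcal O_3$ given by
\begin{align*}
(R_t)_{ij}=\tfrac13\big(1+2\cos(t+2\pi(i-j)/3)\big), \qquad t\in\R.
\end{align*}
Its diagonal entries equal $\rho(t)=(1+2\cos t)/3$, and its other entries have modulus at most $|t|$. For the second, let $m>3$ be prime and put
\begin{align*}
(W_l)_{ij}=\frac1m\sum_{\xi\in\mathbb Z_m}\exp\Big(\frac{2\pi\sqrt{-1}}{m}\big(l\xi^3+(i-j)\xi\big)\Big), \qquad l,i,j\in\mathbb Z_m.
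\end{align*}
These circulant matrices are real because the phase is odd in $\xi$. Their eigenvalues show that $W_l\in\mathcal O_m$ and $W_lW_{l'}^\top=W_{l-l'}$. By Weil's bound for cubic exponential sums \cite{weil}, the entries of $W_l$ have modulus at most $2/\sqrt m$ if $l\neq0$.

\begin{Lemma} \label{lem_average}
Let $Y\sim\gamma^{\otimes m}$ and $A(h)=m^{-2}\sum_{l,i\in\mathbb Z_m}h((W_lY)_i)$. For all $h\in L^2(\gamma)$ we have $\E[(A(h)-\gamma(h))^2]\leq\Vert h\Vert^2/m$. If $Ph=0$, then $\E[A(h)^2]\leq3\Vert h\Vert^2/m^2$.
\end{Lemma}
\begin{proof}
The points $(W_lY)_i$ and $(W_{l'}Y)_{i'}$ have correlation $(W_{l-l'})_{ii'}$. By \eqref{eq_mehler} and the orthogonality of characters, $\E[(A(h)-\gamma(h))^2]=\sum_{\ell\geq1}\kappa_\ell\Vert h_\ell\Vert^2$, where
\begin{align*}
\kappa_\ell=\frac1{m^2}\sum_{l,i}\big((W_l)_{i0}\big)^\ell=m^{-\ell}\,\#\Big\{\xi\in\mathbb Z_m^\ell \,\Big\vert\, \sum_j\xi_j=\sum_j\xi_j^3=0\Big\}.
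\end{align*}
Clearly $\kappa_1=\kappa_2=1/m$. On the set $\sum_j\xi_j=0$, the sum of cubes equals $3\xi_1\xi_2\xi_3$ if $\ell=3$, and $-3(\xi_1+\xi_2)(\xi_1+\xi_3)(\xi_2+\xi_3)$ if $\ell=4$. Hence $\kappa_3,\kappa_4\leq3/m^2$. Finally, $\kappa_\ell\leq\kappa_4$ for $\ell>4$, because the entries have modulus at most one.
\end{proof}

\section{Auxiliary points from outside the truncation domain} \label{sec_aux}
Lemma \ref{lem_average} requires untruncated points. It will be enough to have $n^{1-o(1)}$ points whose joint distribution is bounded by a constant multiple of the untruncated one. We obtain them by enlarging the truncation domain repeatedly, allowing it to depend on additional variables.

\begin{Definition}[Source]
A source consists of a probability space $(\mathcal Z,\pi)$, a measurable set $D$ with $K\times\mathcal Z\subset D\subset\R^d\times\mathcal Z$, a membership test for $D$, and a sampler that uses fresh observations from $\nu$ to return a pair $(X,Z)$ with distribution $(\gamma\otimes\pi)(\,\cdot\,\vert D)$. The measure $\pi$ may depend on $(\mu,\Sigma)$, but the test and the sampler may not. The mass of the source is $b=(\gamma\otimes\pi)(D)$.
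\end{Definition}

The data form a source in which $\mathcal Z$ is a single point. For any source, the distribution of $X$ is at most $\gamma/b$.

Given a source and possibly random matrices $U_1,\ldots,U_r\in\mathcal O_m$, we define its \emph{enlargement}. Put $U_0=I_m$. Let $Q$ be the distribution under which $(x_1,z_1),\ldots,(x_m,z_m)$ are i.i.d.\ from $\gamma\otimes\pi$ and independent of the matrices. Consider the events
\begin{align*}
E_l=\big\{((U_lx)_i,z_i)\in D\text{ for all }1\leq i\leq m\big\}, \qquad E^*=\big\{(x_i,z_i)\in D\text{ for all }2\leq i\leq m\big\}.
\end{align*}
The new additional variable is $z'=(z_1,(x_2,z_2),\ldots,(x_m,z_m),U_1,\ldots,U_r)$, with values in $\mathcal Z\times D^{m-1}\times\mathcal O_m^r$, and $\pi'$ is its distribution under $Q(\,\cdot\,\vert E^*)$. The new set $D'$ consists of all $(x_1,z')$ for which at least one of $E_0,\ldots,E_r$ holds. It contains all points with $(x_1,z_1)\in D$, and its mass is
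\begin{align} \label{eq_newmass}
b'=b^{-(m-1)}\,Q\Big(E^*\cap\bigcup_{l=0}^rE_l\Big)\geq b.
\end{align}
To sample from the enlargement, draw $m$ pairs $(\tilde x_i,z_i)$ from the old source, draw the matrices, choose $l$ uniformly from $\{0,\ldots,r\}$, and put $x=U_l^{-1}\tilde x$. Accept if $E^*$ holds and none of $E_0,\ldots,E_{l-1}$ does; otherwise start again. Given $l$, the proposal has distribution $Q(\,\cdot\,\vert E_l)$, and $Q(E_l)=b^m$ for every $l$. The accepted point therefore has distribution $Q(\,\cdot\,\vert E^*\cap\bigcup_lE_l)$, as required. Proposals with $l=0$ are always accepted. By Wald's identity, the expected number of observations used grows by a factor of at most $m(r+1)$, and so does the number of queries in a membership test.

The next lemma shows that no set is stable under enlargement, however irregular it is.

\begin{Lemma} \label{lem_gain}
Take $m=3$, $r=1$ and $U_1=R_t$ with $t$ uniform on $[0,2\pi]$. Then $b'\geq b+c(\alpha(1-b))^{48}$.
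\end{Lemma}
\begin{proof}
Put $v=\alpha(1-b)$, which we may assume to be positive, and $\chi=\mathbf 1_D$. Decompose $\chi=\sum_\ell\chi_\ell$ by Hermite degree in $x$, and let $w_\ell$ be the squared norm of $\chi_\ell$ in $L^2(\gamma\otimes\pi)$. For $0\leq s\leq\pi/2$ let
\begin{align*}
\sigma(s)=\sum_{\ell\geq0}w_\ell(1-\cos^\ell s)=\Prob\big(\chi(X,Z)=1,\ \chi(X',Z)=0\big),
\end{align*}
where $X,X'\sim\gamma$ have correlation $\cos s$ and are independent of $Z\sim\pi$. The function $\sigma$ is continuous and non-decreasing, and $\sigma(0)=0$. Every section of $D$ has $\gamma$-measure at least $\alpha$, so $\sigma(\pi/2)\geq v$. Following the path $u\mapsto X\cos u+X''\sin u$, with $X''$ an independent copy of $X$, in $L$ equal steps gives
\begin{align} \label{eq_subadd}
\sigma(Ls)\leq L\sigma(s), \qquad L\in\mathbb N,\quad Ls\leq\pi/2.
\end{align}
It follows that $\sigma(s)\geq vs/\pi$. Let $\varepsilon=c_0v^{18}$, where $c_0$ is a small absolute constant, and choose $\tau$ with $\sigma(\tau)=\varepsilon$. Then $\tau\leq\pi\varepsilon/v\leq1$.

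We work under $(\gamma\otimes\pi)^{\otimes3}$ and write $\chi^{i}(t)=\chi((R_tx)_i,z_i)$ and $F(t)=\chi^1(t)\chi^2(t)\chi^3(t)$. In the first two steps, $t$ and $t'$ are independent and uniform on $[0,\tau]$.

\emph{Step 1: some point leaves $D$.} We show that
\begin{align} \label{eq_step1}
\zeta:=\Prob(F(0)=1,\ F(t)=0)\geq c\alpha^6\varepsilon.
\end{align}
Let $L=\lceil72/\alpha^2\rceil$ and $s=\tau/L^2$. Let $\mathcal T$ apply $T_{\cos s}$ to each of $x_1,x_2,x_3$, and put $\mathcal E(G,G')=\E[G\,(I-\mathcal T)G']$. This form is positive semi-definite and invariant under all $R_t$. By independence,
\begin{align*}
\mathcal E(F(0),\chi^1(0))=b^2\sigma(s), \qquad \mathcal E(F(0),F(0))=b^3-(b-\sigma(s))^3\leq3b^2\sigma(s).
\end{align*}
Let $\bar\chi$ be the average of $\chi^1(t)$ over $t$. Since $\mathcal E(F(0),\chi^1(t))=\mathcal E(F(-t),\chi^1(0))$ and $|(I-\mathcal T)\chi^1(0)|\leq1$,
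\begin{align} \label{eq_compare}
\mathcal E(F(0),\bar\chi)\geq b^2\sigma(s)-\E|F(-t)-F(0)|=b^2\sigma(s)-2\zeta.
\end{align}
On the other hand, \eqref{eq_mehler} and the bound $0\leq\rho(u)\leq e^{-u^2/4}$ for $|u|\leq1$ give
\begin{align*}
\mathcal E(\bar\chi,\bar\chi)=\sum_{\ell\geq1}w_\ell(1-\cos^\ell s)\,\E[\rho(t-t')^\ell]\leq\sum_{\ell\geq1}w_\ell(1-\cos^\ell s)\min\Big(1,\frac4{\tau\sqrt\ell}\Big).
\end{align*}
The terms with $\ell>(Ls)^{-2}$ contribute at most $4\sigma(s)/L$. For the other terms,
\begin{align*}
1-\cos^\ell s\leq\ell s^2/2\leq2L^{-2}\big(1-\cos^\ell(Ls)\big),
\end{align*}
so they contribute at most $2\sigma(Ls)/L^2\leq2\sigma(s)/L$. The Cauchy--Schwarz inequality now gives $\mathcal E(F(0),\bar\chi)\leq b\sigma(s)\sqrt{18/L}\leq b^2\sigma(s)/2$. With \eqref{eq_compare} and \eqref{eq_subadd} we obtain $\zeta\geq b^2\sigma(s)/4\geq b^2\varepsilon/(4L^2)$, which proves \eqref{eq_step1}.

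\emph{Step 2: two points rarely leave together.} We show that, for $i\neq j$,
\begin{align} \label{eq_step2}
\Prob\big(\chi^i(0)\neq\chi^i(t),\ \chi^j(0)\neq\chi^j(t)\big)\leq C\varepsilon^{4/3}.
\end{align}
Condition on $t$. Let $M=\lfloor\varepsilon^{-1/3}\rfloor$, so that $M\tau\leq1$, and put $\tilde\chi=T_{\cos(M\tau)}\chi$. The set $B=\{|\chi-\tilde\chi|>1/4\}$ has measure $\beta\leq8\sigma(M\tau)\leq8\varepsilon^{2/3}$, because $\E|\chi-\tilde\chi|=2\sigma(M\tau)$. If $\chi^i(0)\neq\chi^i(t)$, then either one of the points $(x_i,z_i)$ and $((R_tx)_i,z_i)$ lies in $B$, or the values of $\tilde\chi$ at these points differ by at least $1/2$. By Chebyshev's inequality the second event has probability at most
\begin{align*}
8\sum_\ell w_\ell\cos^{2\ell}(M\tau)(1-\rho(t)^\ell)\leq\frac83\sum_\ell w_\ell\,\ell\tau^2e^{-\ell M^2\tau^2}\leq\frac{6\sigma(M\tau)}{M^2}\leq C\varepsilon^{4/3},
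\end{align*}
where we used $ye^{-y}\leq2(1-e^{-y/2})$. It remains to bound the probability that a point with index $i$ and a point with index $j$ both lie in $B$. Their $z$-components are independent, and the correlation of their $x$-components has modulus at most $\tau$. Applying \eqref{eq_mehler} to the function $x\mapsto\pi(\{z\,\vert\,(x,z)\in B\})$, we see that this probability is at most $\beta^2+\tau\beta\leq C\varepsilon^{4/3}$. There are four such pairs of points, and \eqref{eq_step2} follows.

\emph{Step 3: conclusion.} If $c_0$ is small enough, then \eqref{eq_step1} and \eqref{eq_step2} show that, with probability at least $c\alpha^6\varepsilon\geq cv^{24}$, we have $F(0)=1$ and exactly one $\chi^i(t)$ vanishes. Put $G(t)=(1-\chi^1(t))\chi^2(t)\chi^3(t)$. By cyclic symmetry there is a fixed $t_0$ with $\E[F(0)G(t_0)]\geq cv^{24}$. Let $F^\circ$ and $G^\circ$ be the averages of $F(u)$ and $G(u)$ over $u\in[0,2\pi]$. Both are at least the average of $F(u)G(u+t_0)$, so $\E[\min(F^\circ,G^\circ)]\geq cv^{24}$. By \eqref{eq_newmass} and invariance,
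\begin{align*}
b'-b=b^{-2}\,\E[G(0)F^\circ]=b^{-2}\,\E[G^\circ F^\circ]\geq\big(\E[\min(F^\circ,G^\circ)]\big)^2\geq cv^{48}. &\qedhere
\end{align*}
\end{proof}

Once the mass is close to one, it can be increased much faster. We use the following Gaussian H\"older inequality \cite[Theorem 1]{cdp}. If $Y_1,\ldots,Y_r$ are jointly normal standard vectors in $\R^d$ whose joint covariance matrix is at most $2I_{rd}$, then
\begin{align} \label{eq_holder}
\Prob(Y_1\in B_1,\ldots,Y_r\in B_r)\leq\prod_{l=1}^r\Prob(Y_l\in B_l)^{1/2}
\end{align}
for all Borel sets $B_1,\ldots,B_r$.

\begin{Lemma} \label{lem_fast}
Suppose that $1-b\leq\delta\leq\delta_0:=c\alpha^{20}$. Take $r=\lceil8\alpha^{-1}\log(1/\delta)\rceil$, a prime $m\in[4r^2,8r^2]$ and $U_l=W_l$ for $1\leq l\leq r$. Then $1-b'\leq\delta^{3/2}$.
\end{Lemma}
\begin{proof}
Let $\delta(z)=\gamma(\{x\,\vert\,(x,z)\notin D\})$. Then $\delta(z)\leq1-\alpha$ and $\pi(\delta(\cdot))\leq\delta$. Since $b^{m-1}\geq1-m\delta\geq1/2$, \eqref{eq_newmass} gives
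\begin{align*}
1-b'\leq2\,Q\big((x_1,z_1)\notin D\text{ and none of }E_1,\ldots,E_r\text{ holds}\big).
\end{align*}
By independence and Markov's inequality, the probability that $(x_1,z_1)\notin D$ and $\delta(z_i)>(\alpha/(4m))^2$ for some $i\geq2$ is at most $16m^3\delta^2/\alpha^2$. Now fix $z_1,\ldots,z_m$ with $\delta(z_i)\leq(\alpha/(4m))^2$ for all $i\geq2$. If none of $E_1,\ldots,E_r$ holds, then there are indices $i_1,\ldots,i_r$ with $((W_lx)_{i_l},z_{i_l})\notin D$ for every $l$. For fixed indices, the points $(W_lx)_{i_l}$ have pairwise correlations of modulus at most $2/\sqrt m\leq1/r$, so \eqref{eq_holder} applies. Summing over the indices bounds the conditional probability by
\begin{align*}
\Big(\sum_{i=1}^m\delta(z_i)^{1/2}\Big)^r\leq\Big(1-\frac\alpha2+\frac\alpha4\Big)^r\leq\delta^2.
\end{align*}
Therefore $1-b'\leq2\delta^2(1+16m^3/\alpha^2)\leq C\alpha^{-8}\delta^2\log^6(1/\delta)\leq\delta^{3/2}$.
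\end{proof}

\begin{Theorem} \label{thm_aux}
Let $n\geq C_\alpha$. There are an integer $k\geq n/(C_\alpha\omega_n^C)$, depending only on $n$ and $\alpha$, and a procedure that uses $n$ observations from $\nu$ and at most $C_\alpha n^2$ operations, with the following properties. It reports failure with probability at most $n^{-2}$. Otherwise it returns $Y=(Y_1,\ldots,Y_k)$, and for all Borel sets $E$,
\begin{align} \label{eq_domination}
\Prob(\text{no failure and }Y\in E)\leq4\gamma^{\otimes k}(E).
\end{align}
\end{Theorem}
\begin{proof}
Starting from the data, apply Lemma \ref{lem_gain} $\lceil C(\alpha\delta_0)^{-48}\rceil$ times. The mass is then at least $1-\delta_0$. Next apply Lemma \ref{lem_fast} with $\delta=\delta_0,\delta_0^{3/2},\delta_0^{9/4},\ldots$ until the mass is guaranteed to be at least $1-1/(2n)$. This takes at most $C\log\log n$ steps, in each of which $m(r+1)\leq C(\alpha^{-1}\log n)^3$. The product $M$ of the factors $m(r+1)$ over all enlargements is thus at most $C_\alpha\omega_n^C$, and the final sampler uses at most $M$ observations on average.

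Split the observations into $s=\lceil2\log_2n\rceil$ groups of size $\lfloor n/s\rfloor$, and let $k=\lfloor\lfloor n/s\rfloor/(2M)\rfloor$. In each group, try to run the sampler $k$ times. By Markov's inequality the observations in a group suffice with probability at least $1/2$. Return the $X$-components from the first successful group, and report failure if there is none. With unlimited observations the output of a group would have distribution at most $(1-1/(2n))^{-k}\gamma^{\otimes k}\leq2\gamma^{\otimes k}$. The $i$th group is reached with probability at most $2^{1-i}$, and summing over $i$ gives \eqref{eq_domination}.

Every proposal consumes at least one observation, so at each of the at most $\log_2M$ levels there are $O(n)$ proposals. Each costs at most $CM^2$ operations, apart from its calls to the sampler of the level below. This gives the operation count.
\end{proof}

\section{Efficient estimators} \label{sec_est}
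We now estimate the test function $q=Hg_0$ for \eqref{eq_identity}. Let $Y_1,\ldots,Y_k$ be auxiliary points, where $n/(C_\alpha\omega_n^C)\leq k\leq n$. Put $L=\lceil\lambda^{-1}\log n\rceil$, and let $m$ be the largest prime not exceeding $k/(2L+3)$, so that $m\geq n/(C_\alpha\omega_n^C)$ for $n\geq C_\alpha$. From the auxiliary points we form $L$ batches of $m$ pairs and three batches of $m$ single points, all disjoint.

For a random linear map $\widehat T$ on Borel functions, let $\tn{\widehat T}$ be the smallest number such that $\E\Vert\widehat Th\Vert^2\leq\tn{\widehat T}^2\Vert h\Vert^2$ for all deterministic $h$. By conditioning, this norm is submultiplicative over independent factors.

\begin{Lemma} \label{lem_H}
Let $n\geq C_\alpha$. From the batches of pairs and independent random numbers, one can construct a linear map $\widehat H$ such that $(\widehat Hh)(x)$ is evaluated with $n^{C/\lambda}$ operations and evaluations of $h$. If $Y\sim\gamma^{\otimes k}$, then
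\begin{align*}
\tn{\widehat H-H}\leq C_\alpha(\log n)^7m^{-1/2}.
\end{align*}
\end{Lemma}
\begin{proof}
We first approximate $P$. For $j\geq2$ let $\rho_{j0},\ldots,\rho_{jj}$ be the Chebyshev nodes of $[0,1/4]$. Let $c_{ji}$ be the sum of the coefficients of $1$, $\rho$ and $\rho^2$ in the $i$th Lagrange basis polynomial. These polynomials are bounded by $2$ on $[0,1/4]$, so the Markov brothers' inequality gives $\sum_i|c_{ji}|\leq Cj^5$. For $\ell\leq j$, the sum $\sum_ic_{ji}\rho_{ji}^\ell$ equals one if $\ell\leq2$ and zero otherwise. For $\ell>j$ its modulus is at most $Cj^54^{-j}$. Hence
\begin{align*}
P_j=\sum_ic_{ji}T_{\rho_{ji}} \qquad\text{satisfies}\qquad \Vert P_j-P\Vert\leq C2^{-j}.
\end{align*}
Put $P_1=0$ and $\Delta_j=P_j-P_{j-1}$ for $j\geq2$.

For $\rho\in[0,1/4]$ choose $t$ with $\rho(t)=\rho$, and define
\begin{align*}
(\Lambda_{\rho,y,y'}h)(x)=h\big((R_t(x,y,y'))_1\big).
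\end{align*}
If $(y,y')\sim\gamma^{\otimes2}$, this map has expectation $T_\rho$ and $\tn{\Lambda_{\rho,y,y'}}=1$. Let $\widehat P_j^{(l)}$ and $\widehat\Delta_j^{(l)}$ be obtained from $P_j$ and $\Delta_j$ by replacing each $T_\rho$ with the average of $\Lambda_{\rho,y,y'}$ over the $l$th batch of pairs. Each average differs from $T_\rho$ by at most $m^{-1/2}$ in the norm $\tn{\cdot}$. With $j_*=\lceil\frac12\log_2m\rceil$ and $\widehat P^{(l)}=\widehat P^{(l)}_{j_*}=\sum_{j=2}^{j_*}\widehat\Delta_j^{(l)}$, we obtain
\begin{align} \label{eq_Phat}
\tn{\widehat P^{(l)}-P}\leq\eta:=C(\log m)^5m^{-1/2}, \qquad \tn{\widehat\Delta_j^{(l)}}\leq Cj^52^{-j}\leq C(2/3)^j \quad (j\leq j_*).
\end{align}
Define
\begin{align*}
\widetilde H=\sum_{l=1}^L\widehat P^{(1)}\bar f\widehat P^{(2)}\cdots\bar f\widehat P^{(l)}.
\end{align*}
Replacing the independent factors one at a time, and using \eqref{eq_neumann} and $L\eta\leq1$, gives
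\begin{align*}
\tn{\widetilde H-H}\leq L^2\eta(1+\eta)^L+\lambda^{-1}(1-\lambda)^L\leq C_\alpha(\log n)^7m^{-1/2}.
\end{align*}

It remains to reduce the cost of evaluation. Expand $\widetilde H$ into the products $\widehat\Delta^{(1)}_{j_1}\bar f\cdots\bar f\widehat\Delta^{(l)}_{j_l}$, and delete those with $j_1+\cdots+j_l>J$. By \eqref{eq_Phat}, the deleted part has norm at most
\begin{align*}
(4/5)^J\sum_{l=1}^L\Big(C\sum_{j\geq2}(5/6)^j\Big)^l\leq(4/5)^JC^L,
\end{align*}
which is at most $1/n$ if $J$ is a large enough absolute multiple of $L$. What remains is a linear combination of compositions $\Lambda\bar f\Lambda\cdots\bar f\Lambda$, each of norm at most one. Its coefficients are deterministic, and the sum $\vartheta$ of their moduli satisfies
\begin{align*}
\vartheta\leq2^J\sum_{l=1}^L\Big(C\sum_{j\geq2}j^52^{-j}\Big)^l\leq C^L\leq n^{C/\lambda}.
\end{align*}
Draw $N=\lceil\vartheta^2n^2\rceil$ compositions independently, with probabilities proportional to these moduli. Let $\widehat H$ be their sum with weights $\pm\vartheta/N$, where the signs are those of the coefficients. This adds an error of at most $\vartheta/\sqrt N\leq1/n$. The draws are easy to make: the possible sequences of levels and nodes number at most $C^L$ by the same estimate, and the pairs are uniform within their batches.
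\end{proof}

We can now define the estimator. Split the observations into two halves, and apply Theorem \ref{thm_aux} to the first half. Let $\bar\nu$ be the empirical distribution of the second half. From the three batches of single points, compute the sample mean $\hat\psi$ of $g$, the sample mean $\hat a$ of $f$, and the average $A$ of Lemma \ref{lem_average}, using one batch for each. With $\hat q=\widehat H(g-\hat\psi)$, the empirical version of \eqref{eq_identity} is
\begin{align} \label{eq_estimator}
\Gamma'(g)=\hat\psi+\hat a\,\bar\nu(\hat q)+A\big(g-\hat\psi-f\hat q\big).
\end{align}
If the procedure of Theorem \ref{thm_aux} fails, or if $n$ is too small for it or for Lemma \ref{lem_H}, put $\Gamma'=\bar\nu$. Define $\Gamma''$ in the same way with the halves exchanged, and let
\begin{align*}
\Gamma_n=\tfrac12(\Gamma'+\Gamma'').
\end{align*}
This expression is linear in $g$ and equals one for $g=1$. Thus $\Gamma_n$ is a signed measure of total mass one. Its finitely many atoms are affine combinations of the observations, and they can be listed, with their weights, in $C_\alpha n^{C/\alpha^5}$ operations. We assume that all halves have equal size. Discarding up to three observations changes $n^{-1}\sum_i\varphi_g(X_i)$ by at most $CV_g^{1/2}/n$ in quadratic mean, which does not affect the results.

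\begin{Theorem} \label{thm_main}
For all $d\geq1$, $n\geq8$, all $(\mu,\Sigma,K)$ satisfying Assumption \ref{ass} and all $g\in L^2(\gamma)$,
\begin{align*}
\E\bigg[\bigg(\Gamma_n(g)-\gamma(g)-\frac1n\sum_{i=1}^n\varphi_g(X_i)\bigg)^2\bigg]\leq\frac{C_\alpha\omega_n^C}{n^2}\,\Var_\gamma(g).
\end{align*}
In particular, $\big|n\,\E[(\Gamma_n(g)-\gamma(g))^2]-V_g\big|\leq C_\alpha\omega_n^Cn^{-1/2}\,\Var_\gamma(g)$.
\end{Theorem}
\begin{proof}
By symmetry it is enough to bound the second moment of $\Xi=\Gamma'(g)-\gamma(g)-\bar\nu(\varphi_g)$. We may assume that $\Vert g_0\Vert=1$. If $\Gamma'=\bar\nu$, then $\Xi=\bar\nu(g_0-\varphi_g)$, which has second moment at most $C_\alpha$. This settles the case $n\leq C_\alpha$. For larger $n$, failure has probability at most $4/n^2$ and is independent of $\bar\nu$, so it contributes at most $C_\alpha/n^2$.

In the absence of failure, $\Xi$ is a function of $Y$, of the random numbers in Lemma \ref{lem_H} and of the second half of the sample. The last two are independent of the construction of $Y$. By \eqref{eq_domination}, at the cost of a factor $4$ we may therefore assume that $Y\sim\gamma^{\otimes k}$. Then $\widehat H$, $\hat\psi$, $\hat a$, $A$ and $\bar\nu$ are independent.

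Put $q=Hg_0$, $h=g_0-fq$, $e=\hat\psi-\gamma(g)$ and $w=\hat q-q$. Then $\varphi_g=aq$, $\nu(q)=0$ and $Ph=Pg_0-Sq=0$. Moreover, $\Vert q\Vert\leq1/\lambda$ and $\Vert h\Vert\leq2/\lambda$. Since $w=(\widehat H-H)g_0-e\,\widehat H1$ and $\E[e^2]=1/m$, Lemma \ref{lem_H} gives
\begin{align} \label{eq_w}
\E\Vert w\Vert^2\leq C_\alpha(\log n)^{14}/m.
\end{align}
In \eqref{eq_estimator} we have $g-\hat\psi-f\hat q=h-e-fw$ and $A(e)=e$, so
\begin{align*}
\Gamma'(g)-\gamma(g)=\hat a\,\bar\nu(q)+\hat a\,\bar\nu(w)+A(h)-A(fw).
\end{align*}
Using $a\nu(w)=\gamma(fw)$, we arrive at the exact decomposition
\begin{align*}
\Xi=(\hat a-a)\bar\nu(q)+\hat a\,(\bar\nu-\nu)(w)+(\hat a-a)\nu(w)+A(h)-(A-\gamma)(fw).
\end{align*}
Now $0\leq\hat a\leq1$, $\E[(\hat a-a)^2]\leq1/m$ and $\nu\leq\gamma/\alpha$, and $w$ is independent of $\hat a$, $A$ and $\bar\nu$. Together with Lemma \ref{lem_average}, this shows that the five terms have second moments at most
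\begin{align*}
\frac{2\Vert q\Vert^2}{\alpha mn}, \qquad \frac{2\,\E\Vert w\Vert^2}{\alpha n}, \qquad \frac{\E\Vert w\Vert^2}{\alpha m}, \qquad \frac{3\Vert h\Vert^2}{m^2}, \qquad \frac{\E\Vert w\Vert^2}{m},
\end{align*}
respectively. By \eqref{eq_w} and $n/(C_\alpha\omega_n^C)\leq m\leq n$, each is at most $C_\alpha\omega_n^C/n^2$. The last assertion follows from the Cauchy--Schwarz inequality and \eqref{eq_V}.
\end{proof}

Choosing $g=\mathbf 1_B$ gives an efficient estimator of the untruncated probability of any event $B$. This includes the normalising constant $\gamma(K)$ and events that are never observed. To estimate the parameters, let $\Gamma^{(1)}$ and $\Gamma^{(2)}$ be independent versions of $\Gamma_{n/2}$, computed from the two halves of the sample. Put $\hat\mu^{(i)}=\int x\,d\Gamma^{(i)}(x)$ and
\begin{align*}
\hat\mu_n=\tfrac12\big(\hat\mu^{(1)}+\hat\mu^{(2)}\big), \qquad \hat\Sigma_n=\frac12\iint(x-y)(x-y)^\top\,d\Gamma^{(1)}(x)\,d\Gamma^{(2)}(y).
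\end{align*}
For $u\in\R^d$ and a symmetric matrix $B$, not both zero, let
\begin{align*}
g(x)=u^\top(x-\mu)+(x-\mu)^\top B(x-\mu), \qquad \Theta_n=u^\top(\hat\mu_n-\mu)+\mathrm{tr}\big(B(\hat\Sigma_n-\Sigma)\big).
\end{align*}
The maps $(\mu',\Sigma')\mapsto\int g\,dN(\mu',\Sigma')$ and $(\mu',\Sigma')\mapsto u^\top\mu'+\mathrm{tr}(B\Sigma')$ have the same derivative at $(\mu,\Sigma)$. Hence $V_g/n$ is the Cram\'er--Rao bound for this linear functional of the parameters.

\begin{Theorem} \label{thm_param}
For all $d\geq1$, $n\geq16$, all $(\mu,\Sigma,K)$ satisfying Assumption \ref{ass} and all $(u,B)\neq0$,
\begin{align*}
\E\bigg[\bigg(\Theta_n-\frac1n\sum_{i=1}^n\varphi_g(X_i)\bigg)^2\bigg]\leq\frac{C_\alpha\omega_n^C}{n^2}\,V_g, \qquad \bigg|\frac{n\,\E[\Theta_n^2]}{V_g}-1\bigg|\leq\frac{C_\alpha\omega_n^C}{\sqrt n}.
\end{align*}
Moreover, $\sqrt{n/V_g}\,\Theta_n$ converges in distribution to $N(0,1)$ as $n\to\infty$, uniformly in $d$, $K$, $\mu$, $\Sigma$, $u$ and $B$.
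\end{Theorem}
\begin{proof}
In the coordinates with $\mu=0$ and $\Sigma=I_d$,
\begin{align*}
\Theta_n=\frac12\sum_{i=1}^2\big(\Gamma^{(i)}(g)-\gamma(g)\big)-(\hat\mu^{(1)})^\top B\hat\mu^{(2)}.
\end{align*}
Theorem \ref{thm_main} applies to the sum. Applied to linear functions, it also shows that $M=\E[\hat\mu^{(1)}(\hat\mu^{(1)})^\top]\preceq C_\alpha n^{-1}I_d$. By independence, the last term has second moment
\begin{align*}
\mathrm{tr}(BMBM)\leq C_\alpha n^{-2}\,\mathrm{tr}(B^2)\leq C_\alpha n^{-2}\,\Var_\gamma(g).
\end{align*}
Since $g\in\mathcal Q$, \eqref{eq_V} gives $\Var_\gamma(g)\leq V_g/\alpha$, and both inequalities follow. It also gives $\nu(\varphi_g^4)\leq C_\alpha V_g^2$, so the Berry--Esseen theorem yields the last claim.
\end{proof}

Summing over an orthonormal basis shows that the mean squared errors of $\Sigma^{-1/2}\hat\mu_n$ in Euclidean norm and of $\Sigma^{-1/2}\hat\Sigma_n\Sigma^{-1/2}$ in Frobenius norm are within a factor $1+n^{-1/2+o(1)}$ of their Cram\'er--Rao bounds, for every $d$.

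For a known function $g$, the construction also gives confidence intervals. With the notation of \eqref{eq_estimator}, let $\widehat V_g=\hat a^2\,\bar\nu(\hat q^2)$, and put $\widehat V_g=0$ when $\Gamma'=\bar\nu$ is used instead.

\begin{Theorem} \label{thm_ci}
Fix $\alpha$, $\kappa>0$ and $z>0$. The probability that $|\Gamma_n(g)-\gamma(g)|\leq z(\widehat V_g/n)^{1/2}$ converges, as $n\to\infty$, to the $N(0,1)$-probability of $[-z,z]$. The convergence is uniform over all $d$, all $(\mu,\Sigma,K)$ satisfying Assumption \ref{ass} and all $g$ with $V_g\geq\kappa\Var_\gamma(g)>0$.
\end{Theorem}
\begin{proof}
Let $\Vert g_0\Vert=1$. By Theorem \ref{thm_main}, \eqref{eq_V} and the Berry--Esseen theorem, it suffices to show that $\widehat V_g-V_g\to0$ in probability, uniformly. By Theorem \ref{thm_aux} we may assume that $Y\sim\gamma^{\otimes k}$. In the notation of the proof of Theorem \ref{thm_main}, we have $\E[\bar\nu(w^2)]\leq\E\Vert w\Vert^2/\alpha\to0$ and $\E[(\hat a-a)^2]\to0$, and the variance of $\bar\nu(q^2)$ is at most $C_\alpha/n$. The claim follows because $\hat q=q+w$ and $V_g=a^2\nu(q^2)\leq1/\lambda$.
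\end{proof}

By \eqref{eq_V}, the condition on $g$ holds with $\kappa=\alpha$ for all non-constant $g\in\mathcal Q$, and so in particular for every coordinate of the mean.

\begin{Remark}
Our proofs give a constant $C_\alpha$ that is exponential in a power of $1/\alpha$, and the exponent of the running time also depends on $\alpha$. The results therefore establish what is attainable, but they do not provide a practical substitute for the closed-form estimators of \cite{fgs} in small dimension. Like those estimators, $\hat\Sigma_n$ need not be positive definite. We have not determined whether $C_\alpha$ can be made polynomial in $1/\alpha$ in Theorem \ref{thm_main}. Our argument uses normality throughout, and it does not cover the truncated products of other distributions considered in \cite{fgs}.
\end{Remark}

\end{document}
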